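\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,geometry,hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\A}{\mathcal A}
\newcommand{\one}{\mathbf 1}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\vol}{\operatorname{vol}}

\begin{document}
\title{Nonlocal Hamiltonian Dynamics Beyond Linearization:\\ Cavitation and Global Acceleration for Multimodal Targets}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Linearization predicts that the damped Hamiltonian flow of the relative entropy, in the Wasserstein geometry of a graph, relaxes at rate $\sqrt{\lambda_1}$, where $\lambda_1$ is the spectral gap. For a multimodal target this would halve the Arrhenius exponent. We show that the prediction fails for the nonlinear flow, and that an explicit change of the energy makes it true globally. For every low-temperature Gibbs target with a barrier, the optimally damped flow reaches vacuum in finite time from a set of initial data of positive measure, at distance $\lambda_1^{1/2-o(1)}$ from equilibrium. The exponent $1/2$ is sharp. The cause is a Bernoulli law, which also limits the flux on sparse L\'evy graphs. We then add a convex penalty that vanishes for $\frac12\le\rho/\pi\le2$ and keeps the density $\rho$ above one third of the target $\pi$. Every solution becomes global, and its Hamiltonian satisfies $H(t)\le3e^{-\sqrt{\lambda_1}\,t/42}H(0)$. This holds on every connected graph and for every target, without any assumption of curvature or geodesic convexity. Combined with annealing, the penalized flow does halve the Arrhenius exponent.
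\end{abstract}

\section{Introduction}

A target with well separated modes is the standard hard case in sampling. A reversible dynamics relaxes in time $1/\lambda_1$, where $\lambda_1$ is its spectral gap. For a Gibbs measure at inverse temperature $\beta$ this time is about $e^{\beta V_*}$, where $V_*$ is the critical depth of the potential~\cite{HS}.

In convex optimization, inertia replaces the rate $\lambda_1$ by $\sqrt{\lambda_1}$. The same gain has been obtained for Hamiltonian flows of probability measures~\cite{TM,WL,CLTW,TLG} and for kinetic Langevin dynamics~\cite{CLW,Mon}. These results rest on displacement convexity or on lower curvature bounds, and they give no square-root gain across a high barrier. For Markov samplers there is a known obstruction: a lifted chain cannot mix faster than the inverse conductance~\cite{CLP}, which is again about $e^{\beta V_*}$.

A flow that evolves the density itself need not obey that bound. Zhou, Liu, Zuo and Li~\cite{ZLZL} introduced damped Hamiltonian samplers on graphs and obtained the square-root rate for a linear $\chi^2$ dynamics, which does not guarantee positivity. Zheng, Gao and Duan~\cite{ZGD} studied the nonlinear flow of the relative entropy with logarithmic-mean mobility on sparse L\'evy graphs. They proved the rate $\sqrt{\lambda_1}$ for an arbitrary target, in a neighborhood of equilibrium of unspecified size, and left the nonlinear regime open. Loss of positivity for Wasserstein Hamiltonian flows is known from a two-point example of Cui, Dieci and Zhou~\cite{CDZ}, whose data are far from equilibrium. The question is therefore whether inertial density transport really crosses barriers at the square-root rate.

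We answer this question with three results. First, we prove the rate $\sqrt{\lambda_1}$ globally, with absolute constants, for every graph and every target, once an explicit penalty with a density floor is added to the entropy (Theorem~\ref{thm:global}). To our knowledge this is the first global accelerated rate for a nonlinear Wasserstein Hamiltonian flow that covers arbitrary multimodal targets. Second, we show that the unmodified flow obeys a conductance bound for as long as its density stays comparable to the target (Theorem~\ref{thm:cond}). Third, we show that a narrow bottleneck drives the unmodified flow to vacuum in finite time, even from data exponentially close to equilibrium (Theorem~\ref{thm:cav}). All statements concern continuous time.

Section~\ref{sec:setup} sets up the dynamics, and Section~\ref{sec:main} states the three theorems. Section~\ref{sec:app} applies them to Gibbs targets and to sparse L\'evy graphs. Section~\ref{sec:concl} discusses their scope. The proofs are in the appendices.

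\section{Graph Wasserstein Geometry and Hamiltonian Dynamics}\label{sec:setup}

We use the transport geometry of~\cite{Maas,CHLZ,Erbar}, in the form adopted in~\cite{ZGD}.

\subsection{Preliminaries}

Let $\mathcal G=(\mathcal V,\mathcal E)$ be a connected graph on $\mathcal V=\{1,\dots,N\}$, $N\ge2$, with symmetric weights $\nu_{ij}>0$ on its edges and $\nu_{ij}=0$ elsewhere. We write $\nu_{\min}$ for the least edge weight, $D_\nu=\max_i\sum_j\nu_{ij}$, and $D$ for the diameter counted in edges. Let $\mathcal P$ be the set of strictly positive probability vectors. Fix a target $\pi\in\mathcal P$ with least entry $\pi_{\min}$. With $f_i=\rho_i/\pi_i$ and $\eta(s)=s\log s-s+1$, put
\[
\KL(\rho\|\pi)=\sum_i\pi_i\eta(f_i),\qquad \chi^2(\rho\|\pi)=\sum_i\pi_i(f_i-1)^2 .
\]
The mobility is the logarithmic mean $\theta(s,t)=\int_0^1s^rt^{1-r}\,dr$. It defines the form
\[
\A_\rho(\phi,\psi)=\sum_{\{i,j\}\in\mathcal E}\nu_{ij}\theta(\rho_i,\rho_j)(\phi_i-\phi_j)(\psi_i-\psi_j),
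\qquad \A_\rho(\phi)=\A_\rho(\phi,\phi).
\]
The spectral gap $\lambda_1=\lambda_1(\pi)$ is the minimum of $\A_\pi(\phi)/\Var_\pi(\phi)$ over nonconstant $\phi$.

\subsection{Hamiltonian formulation}

The momentum is a function $\Phi$ on $\mathcal V$, taken modulo constants, with edge velocities $u_{ij}=\Phi_j-\Phi_i$. The kinetic energy and its density derivative are
\[
K=\tfrac12\A_\rho(\Phi),\qquad
k_i=\frac{\partial K}{\partial\rho_i}=\frac12\sum_j\nu_{ij}\,\partial_1\theta(\rho_i,\rho_j)\,u_{ij}^2 .
\]
Let $E\ge0$ be a $C^2$ energy on a relatively open set $\mathcal O\subset\mathcal P$, and let $\gamma(t)\ge0$ be continuous. The damped flow of $H=K+E$ is
\begin{equation}\label{eq:flow}
\dot\rho_i=\sum_j\nu_{ij}\theta(\rho_i,\rho_j)(\Phi_i-\Phi_j),\qquad
\dot\Phi_i+\gamma\Phi_i=-k_i-\partial_iE(\rho).
\end{equation}
For $E=\KL(\cdot\|\pi)$ this is the system of~\cite{ZGD}, which we call the \emph{entropy flow}. A solution starts \emph{at rest} if $\Phi(0)=0$. Volumes in phase space refer to Lebesgue measure in the coordinates $(\rho_i,\Phi_i-\Phi_N)_{i<N}$.

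\begin{lemma}[Basic identities]\label{lem:basic}
The mean $\theta$ is increasing in each variable and homogeneous of degree one. Moreover
\begin{gather}
\frac{\max(s,t)}{1+|\log(s/t)|}\le\theta(s,t)\le\frac{s+t}2,\label{eq:theta}\\
k_i\ge0,\qquad \sum_i\rho_ik_i=K,\qquad k_i+k_j\ge\tfrac12\nu_{ij}u_{ij}^2.\label{eq:k}
\end{gather}
Along \eqref{eq:flow}, for every $S\subset\mathcal V$,
\begin{equation}\label{eq:diss}
\dot H=-2\gamma K,\qquad \frac d{dt}\rho(S)=\A_\rho(\one_S,\Phi).
\end{equation}
If the lifespan $T^*$ is finite, then $\rho(t)$ leaves every compact subset of $\mathcal O$ as $t\uparrow T^*$.
\end{lemma}
\begin{proof}See Appendix~\ref{app:basic}.\end{proof}

For the entropy flow, a finite lifespan thus means $\min_i\rho_i(t)\to0$. We then say that the solution \emph{reaches vacuum}, or cavitates, at time $T^*$.

\subsection{Energies with a density floor}

\begin{assumption}[Density floor]\label{ass:floor}
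There are $a\in(0,1)$ and $\mu>0$ such that $\mathcal O$ is convex, $\pi\in\mathcal O\subset\{\rho\ge a\pi\}$, the energy $E$ is convex with compact sublevel sets, and
\[
E(\pi)=0,\qquad E(\rho)\ge\tfrac\mu2\,\chi^2(\rho\|\pi).
\]
\end{assumption}

Convexity here is along straight segments of the simplex. Unlike geodesic convexity, it places no restriction on the graph or on the shape of $\pi$. Our main example is
\begin{equation}\label{eq:flat}
E^\flat(\rho)=\KL(\rho\|\pi)+\sum_i\pi_i\,w(f_i),\qquad
w(s)=\frac{(\frac12-s)_+^3}{s-\frac13}+(s-2)_+^3,
\end{equation}
on $\mathcal O=\{\rho\in\mathcal P:\rho>\pi/3\}$. It satisfies Assumption~\ref{ass:floor} with $a=\frac13$ and $\mu=\frac12$ (Appendix~\ref{app:basic}). We call \eqref{eq:flow} with $E=E^\flat$ the \emph{floor flow}. It coincides with the entropy flow while $\frac12\le f\le2$.

\section{Nonlinear convergence analysis}\label{sec:main}

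\subsection{Global mixing with a density floor}

\begin{theorem}[Global acceleration]\label{thm:global}
Let Assumption~\ref{ass:floor} hold and let $\gamma>0$ be constant. For every $\rho(0)\in\mathcal O$ and every $\Phi(0)$, the solution of \eqref{eq:flow} is global and
\[
H(t)\le3\,e^{-t/(3\tau)}H(0),\qquad \tau=\frac1a\Big(\frac5{4\gamma}+\frac{\gamma}{\mu\lambda_1}\Big).
\]
In particular, the floor flow with $\gamma=2\sqrt{\lambda_1}$ satisfies
\begin{equation}\label{eq:42}
\KL(\rho(t)\|\pi)\le H(t)\le3\,e^{-\sqrt{\lambda_1}\,t/42}H(0).
\end{equation}
\end{theorem}
\begin{proof}See Appendix~\ref{app:global}.\end{proof}

For each $\gamma$ the rate has the order $\min(\gamma,\lambda_1/\gamma)$ of the linearized rate in~\cite{ZGD}. For the floor flow it is therefore optimal up to an absolute constant. From rest with $\frac12\le f\le2$, we have $H(0)=\KL(\rho(0)\|\pi)$, so the penalty supplies no extra energy. It also does nothing without inertia. By the maximum principle, the first-order flow from such data never feels the penalty.

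The proof adds a position--momentum term to the energy, as is classical for damped waves~\cite{HZ}. The derivative of that term is a graph version of the Lasry--Lions duality identity for mean field games~\cite{LL}. Linear convexity was combined with density lower bounds for first-order Wasserstein flows in~\cite{CCF}. The point here is that a floor bounds the whole convection term by the kinetic energy, although the velocities at a bottleneck may be very large.

\begin{remark}
The proof uses only that the edge mobilities are positive, smooth, nondecreasing and homogeneous of degree one. Theorem~\ref{thm:global} thus also holds for the mobility $\pi_iQ_{ij}\theta(f_i,f_j)$ of any irreducible reversible Markov chain with rates $Q_{ij}$, as in~\cite{Maas,ZLZL}. In that case $\lambda_1$ is the spectral gap of the chain.
\end{remark}

\begin{corollary}[Explicit local regime]\label{cor:local}
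If $\gamma=2\sqrt{\lambda_1}$ and $H(0)\le\pi_{\min}/7$, then the entropy flow is global and satisfies \eqref{eq:42}.
\end{corollary}

An arbitrary initial density can be handled by annealing.

\begin{corollary}[Arbitrary initial density]\label{cor:anneal}
Let $\rho^0\in\mathcal P$ and $0<\varepsilon<1$. Let $L$ be the oscillation of $\log(\rho^0/\pi)$, and let $p_*$ be the least entry of $\rho^0$ and $\pi$. Set
\[
J=\max(1,\lceil4L\rceil),\qquad \pi^{(j)}\propto(\rho^0)^{1-j/J}\pi^{j/J},\qquad \lambda_*=\min_{1\le j\le J}\lambda_1(\pi^{(j)}).
\]
Run the floor flows of $\pi^{(1)},\dots,\pi^{(J)}$ in succession, each from rest and with $\gamma=2\sqrt{\lambda_*}$. Give the last stage the duration $42\lambda_*^{-1/2}\log(3/\varepsilon)$ and every other stage the duration $42\lambda_*^{-1/2}\log(108/p_*)$. Then the final density satisfies $\KL(\rho\|\pi)\le\varepsilon$, and the total time is at most
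\[
42\,\lambda_*^{-1/2}\Big(4L\log\frac{108}{p_*}+\log\frac3\varepsilon\Big).
\]
\end{corollary}
\begin{proof}[Proof of the corollaries]See Appendix~\ref{app:global}.\end{proof}

The factor $\lambda_*^{-1/2}$ is the dependence on the gap familiar from quantum simulated annealing~\cite{SBBK}.

\subsection{Bernoulli's law and a conductance bound}

We now return to the entropy flow. The guiding picture is choking in a gas nozzle~\cite{CF}. In a steady isothermal flow, $u^2/2+\log f$ is constant. The flux $\pi fu$ is then proportional to $\pi ue^{-u^2/2}$, so a large velocity empties the nozzle and carries little mass. The next lemma is a rigorous version for unsteady flows on any graph. Write
\[
B_i=k_i+\log f_i .
\]

\begin{lemma}[Averaged Bernoulli law]\label{lem:bern}
Let $(\rho,\Phi)$ solve the entropy flow on $[0,T]$. Let $\zeta$ be Lipschitz with $\int_0^T\zeta^2\,dt=1$ and $\zeta(T)=0$, and assume that $\zeta(0)=0$ or $\Phi(0)=0$. Put
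\[
\overline g=\int_0^T\zeta^2g\,dt,\qquad k_*=\max_i\overline{k_i},\qquad
\Gamma=\|\gamma\zeta-2\zeta'\|_{L^2(0,T)},\qquad R=\frac D{\sqrt{\nu_{\min}}}.
\]
Then $\overline{u_{ij}^2}\le4k_*/\nu_{ij}$ on every edge, and
\begin{equation}\label{eq:bern}
\overline{B_i}-\overline{B_j}\le2\,\Gamma R\sqrt{k_*}\qquad\text{for all } i,j\in\mathcal V.
\end{equation}
\end{lemma}
\begin{proof}See Appendix~\ref{app:bern}.\end{proof}

Multiplying all weights by a constant amounts to rescaling $t$, $\gamma$ and $\Phi$. The condition $\nu_{\min}\ge1$ below only fixes the unit of time.

\begin{theorem}[Conductance bound]\label{thm:cond}
Assume $\nu_{\min}\ge1$ and let $\gamma\ge0$ be any constant. Suppose that a solution of the entropy flow starts at rest and satisfies $1/b\le f\le b$ on $[0,2t]$. Then for every $S\subset\mathcal V$,
\[
|\rho_t(S)-\rho_0(S)|^2\le16\,b^2D\,(1+t)\,\A_\pi(\one_S).
\]
\end{theorem}
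\begin{proof}See Appendix~\ref{app:bern}.\end{proof}

The right-hand side is linear in $t$. Up to the factor $b^2D$, moving a fixed mass across a cut therefore takes time $1/\A_\pi(\one_S)$, as it does for a lifted chain.

\subsection{Finite-time cavitation}

For $\varnothing\ne S\subsetneq\mathcal V$, let $\partial S$ be the set of both endpoints of all edges between $S$ and $S^c$. We consider densities that are nearly in equilibrium on each side of the cut but give the two sides the wrong weights.

\begin{theorem}[Cavitation]\label{thm:cav}
There are $c,C,\Lambda_0>0$, depending only on the weighted graph, with the following property. Let $\pi\in\mathcal P$ and $\varnothing\ne S\subsetneq\mathcal V$. Put $p=\min(\pi(S),\pi(S^c))$, and let $\kappa\ge\pi(\partial S)/p$. Let $0<\delta\le2$ satisfy
\[
\Lambda:=\log(\delta^2/\kappa)\ge\Lambda_0 .
\]
Define $\sigma\in\mathcal P$, a neighborhood $\mathcal N$ of $(\sigma,0)$, and a time $T$ by
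\[
\sigma\propto\pi\,e^{\delta\one_S},\qquad
\mathcal N=\{(\rho,\Phi):K+\KL(\rho\|\sigma)\le\kappa p\},\qquad
T=\frac{\Lambda}{2\delta\sqrt{D_\nu}}.
\]
Assume $t\gamma(t)\le3$ on $[0,T]$. This condition holds for $\gamma=2\sqrt{\lambda_1}$. Then:
\begin{enumerate}
\item[(i)] Every solution of the entropy flow starting in $\mathcal N$ either reaches vacuum by time $T$, or has $f_i(t)\le e^{-c\Lambda^2}$ for some $i$ and some $t\le T$.
\item[(ii)] The data in $\mathcal N$ whose solution does not reach vacuum by time $T$ have volume at most
\[
C\exp\Big(N\int_0^T\gamma\,dt-c\Lambda^2\Big).
\]
\end{enumerate}
\end{theorem}
\begin{proof}See Appendix~\ref{app:cav}.\end{proof}

Little mass crosses the cut before time $T$, so the momentum difference between the two sides keeps growing. Bernoulli's law then pushes a surviving orbit into a region of phase space of volume $e^{-c\Lambda^2}$. By Liouville's theorem, few orbits fit there. Volume arguments of this kind are classical in celestial mechanics, where they show that collisions are exceptional~\cite{Saari}. Here they show that survival is exceptional.

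\section{Applications}\label{sec:app}

\subsection{Multimodal Gibbs Targets}

Fix a weighted graph and a potential $V$ with $\min V=0$, and let $\pi\propto e^{-\beta V}$. The critical depth for the logarithmic-mean mobility is
\begin{equation}\label{eq:depth}
V_*=\max_{\varnothing\ne S\subsetneq\mathcal V}\Big[\min_{\partial S}V-\max\big(\min_SV,\ \min_{S^c}V\big)\Big].
\end{equation}
We say that $V$ has a barrier if $V_*>0$. This holds, for example, if $V$ has exactly two global minimizers and their graph distance is at least three.

\begin{corollary}[Low temperature]\label{cor:gibbs}
Let $V_*>0$, let $S$ attain \eqref{eq:depth}, and fix $0\le\xi<V_*/2$. Put $\delta=\frac14e^{-\beta\xi}$ and $\sigma\propto\pi e^{\delta\one_S}$. There are $c,C>0$ such that for all large $\beta$,
\[
c\,\beta^{-1}e^{-\beta V_*}\le\lambda_1\le Ce^{-\beta V_*},
\]
and the following statements hold.
\begin{enumerate}
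\item[(i)] Draw the initial datum uniformly from the coordinate cube of side $\pi_{\min}^2$ centered at $(\sigma,0)$. Then $\|f(0)-1\|_\infty\le2\delta$. Let $\gamma$ be $2\sqrt{\lambda_1}$, or any constant in $[0,c\delta/\beta]$, or $3/(1+t)$. With probability at least $1-e^{-c\beta^2}$, the entropy flow reaches vacuum by time $C\beta/\delta$.
\item[(ii)] From every datum in this cube, the floor flow with $\gamma=2\sqrt{\lambda_1}$ satisfies \eqref{eq:42}. From the uniform distribution, the annealed floor flow reaches $\KL(\rho\|\pi)\le\varepsilon$ within time
\[
C\beta^{1/2}\big(\beta^2+\log(1/\varepsilon)\big)\,e^{\beta V_*/2}.
\]
\end{enumerate}
\end{corollary}
\begin{proof}See Appendix~\ref{app:appl}.\end{proof}

This is consistent with the local theorem of~\cite{ZGD}. It shows that the neighborhood in that theorem has radius at most $\lambda_1^{1/2-o(1)}$.

\begin{remark}[Other damping]
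Take $\xi=0$. A constant damping not covered by (i) is at least of order $1/\beta$. Its slowest linear mode decays at rate $\frac12(\gamma-\sqrt{\gamma^2-4\lambda_1})\le2\lambda_1/\gamma\le C\beta\lambda_1$. Thus every constant damping that would improve the Arrhenius exponent leads to cavitation.
\end{remark}

\begin{remark}[Sharpness]
Suppose $V=\max V$ on $\partial S$. Then $\pi_{\min}$ is comparable to $p\,e^{-\beta V_*}$, where $p=\min(\pi(S),\pi(S^c))$. On the cube, $\KL\le\chi^2$ gives $H\le C(\delta^2p+\pi_{\min}^3)$. For $\xi>V_*/2$ and large $\beta$, Corollary~\ref{cor:local} applies, and no optimally damped solution from the cube cavitates. The threshold $V_*/2$ therefore cannot be increased.
\end{remark}

\subsection{Sparse L\'evy Graphs}

Let $d\ge2$, $0<\alpha<2$ and $m\ge1$ be fixed. Let $\mathcal V=\{1,\dots,n\}^d$, with $n$ a power of two. As in~\cite{ZGD}, the graph has deterministic local edges of bounded length, which we assume include all lattice edges. In addition, each node $i$ independently makes $m$ independent draws of a partner $j\ne i$, with probability proportional to $|i-j|^{-d-\alpha}$.

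In that construction a sampled edge has its kernel weight divided by its inclusion probability. Both quantities are comparable to a multiple of $|i-j|^{-d-\alpha}$, so all edge weights are comparable. We normalize them so that $1\le\nu_{ij}\le C_0$ on edges. We also assume $1/C_0\le N\pi_i\le C_0$, which covers the discretization of any fixed positive continuous density on a closed box.

\begin{corollary}[Mesh refinement]\label{cor:levy}
There is a constant $C$ such that the following hold with probability tending to one as $n\to\infty$.
\begin{enumerate}
\item[(i)] We have $\lambda_1\ge n^{-\alpha}/\log^Cn$. The floor flow with $\gamma=2\sqrt{\lambda_1}$ reduces $H$ by a factor $\varepsilon$ within time $n^{\alpha/2}\log^Cn\,\log(3/\varepsilon)$.
\item[(ii)] Let $S=\{i:i_1\le n/2\}$. For every constant damping, a solution of the entropy flow that starts at rest and has $1/b\le f\le b$ on $[0,2t]$ satisfies
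\[
|\rho_t(S)-\rho_0(S)|^2\le b^2(1+t)\,n^{-\min(\alpha,1)}\log^Cn .
\]
\end{enumerate}
\end{corollary}
\begin{proof}See Appendix~\ref{app:appl}.\end{proof}

Note that $\min(\alpha,1)>\alpha/2$. Thus, even for the uniform target, the entropy flow cannot balance the two halves of the box at the linearized rate while keeping $f$ bounded above and below. For $\alpha\le1$ it then gains at most logarithmic factors over the first-order time $1/\lambda_1$. The sampled long edges are themselves the bottlenecks.

\section{Conclusion}\label{sec:concl}

We have shown that the linearized acceleration rate of Hamiltonian density transport is decided, in the nonlinear regime, by the density at the bottlenecks.

(i) With the penalty \eqref{eq:flat}, the rate $\sqrt{\lambda_1}$ holds globally for every graph and every target.

(ii) Without it, the flux obeys a conductance bound while the density stays comparable to the target.

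(iii) At low temperature, an imbalance of size $\lambda_1^{1/2-o(1)}$ between modes can already destroy the optimally damped solution.

These results have limits. The penalty uses the normalized target and is stiff near the floor, and we make no claim about the step count of a time discretization. The annealing bound involves the least gap along the path, which in general may be smaller than $\lambda_1(\pi)$. Theorem~\ref{thm:cav} proves exact vacuum outside a set of small volume. For a prescribed datum, such as one exactly at rest, it gives only alternative~(i). A discretization that retains \eqref{eq:42} at low cost per step remains to be found.

\appendix
\section{Basic Identities}\label{app:basic}

\begin{proof}[Proof of Lemma~\ref{lem:basic}]
Monotonicity and homogeneity follow from the integral formula. The upper bound in \eqref{eq:theta} follows from $s^rt^{1-r}\le rs+(1-r)t$. For $s>t$ and $x=\log(s/t)$, we have $\theta=s(1-e^{-x})/x\ge s/(1+x)$.

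Monotonicity gives $k_i\ge0$, and Euler's identity gives $\sum_i\rho_ik_i=K$. By the weighted arithmetic--geometric mean inequality,
\[
\partial_1\theta+\partial_2\theta=\int_0^1\big[r(t/s)^{1-r}+(1-r)(s/t)^r\big]\,dr\ge1 .
\]
Keeping only the edge $\{i,j\}$ in $k_i+k_j$ proves the last part of \eqref{eq:k}.

The system reads $\dot\rho=\partial_\Phi H$, $\dot\Phi=-\partial_\rho H-\gamma\Phi$, and $\sum_i\phi_i\dot\rho_i=\A_\rho(\phi,\Phi)$ for all $\phi$. This gives \eqref{eq:diss}. Finally, $K\le H(0)$ along a solution. Since the graph is connected, this bounds $\Phi$ modulo constants whenever $\rho$ lies in a given compact subset of $\mathcal O$. The last claim follows from the continuation theorem for ordinary differential equations.
\end{proof}

\paragraph{The energy $E^\flat$.}
The function $w$ is $C^2$ on $(\frac13,\infty)$. Its first term is a product of nonnegative, nonincreasing convex functions, so $w$ is convex. Since $w(s)\to\infty$ as $s\downarrow\frac13$, the sublevel sets of $E^\flat$ are compact.

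Let $g(s)=\eta(s)-\frac14(s-1)^2$. It is convex on $(0,2]$ with $g(1)=g'(1)=0$, and concave on $[2,3]$ with $g(3)=3\log3-3>0$. Hence $g\ge0$ on $(0,3]$. For $s\ge3$ we have $w(s)\ge(s-2)^2\ge\frac14(s-1)^2$. Therefore $E^\flat\ge\frac14\chi^2$.

\section{Proofs of the main results}

\subsection{Global convergence}\label{app:global}

\begin{proof}[Proof of Theorem~\ref{thm:global}]
Since $E(\rho(t))\le H(0)$, the density stays in a compact subset of $\mathcal O$. The solution is global by Lemma~\ref{lem:basic}. Define
\[
I=\sum_i\Phi_i(\rho_i-\pi_i),\qquad \omega=\sqrt{a\mu\lambda_1}.
\]

\textbf{Step 1: Size of $I$.}
From $\rho\ge a\pi$ we get $a\A_\pi(\Phi)\le\A_\rho(\Phi)=2K$. By Cauchy--Schwarz,
\begin{equation}\label{eq:I}
I^2\le\Var_\pi(\Phi)\,\chi^2(\rho\|\pi)\le\frac{2K}{a\lambda_1}\cdot\frac{2E}\mu=\frac{4KE}{\omega^2}.
\end{equation}
Also $\tau=\frac5{4a\gamma}+\frac\gamma{\omega^2}\ge\frac2\omega$. Hence $|I|\le H/\omega\le\tau H/2$.

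\textbf{Step 2: Derivative of $I$.}
Using $\sum_i\Phi_i\dot\rho_i=2K$ and $\sum_i\rho_ik_i=K$, we find
\[
\dot I=K+\sum_i\pi_ik_i-\sum_i\partial_iE(\rho)(\rho_i-\pi_i)-\gamma I .
\]
Since $k_i\ge0$ and $\pi_i\le\rho_i/a$, the first sum is at most $K/a$. By convexity, the second sum is at least $E(\rho)-E(\pi)=E$. By \eqref{eq:I}, $\gamma|I|\le E/2+2\gamma^2K/\omega^2$. Therefore
\[
\dot I\le\Big(\frac32+\frac1a+\frac{2\gamma^2}{\omega^2}\Big)K-\frac H2\le2\gamma\tau K-\frac H2 .
\]

\textbf{Step 3: Lyapunov functional.}
Let $\mathcal L=\tau H+I$. Step 1 gives $\frac12\tau H\le\mathcal L\le\frac32\tau H$. Step 2 and \eqref{eq:diss} give $\dot{\mathcal L}\le-H/2\le-\mathcal L/(3\tau)$. The claim follows from Gronwall's inequality. For $a=\frac13$, $\mu=\frac12$ and $\gamma=2\sqrt{\lambda_1}$, we have $3\tau=\frac{333}{8}\lambda_1^{-1/2}<42\lambda_1^{-1/2}$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:local}]
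Along the entropy flow, $\eta(f_i)\le H(0)/\pi_{\min}\le\frac17<\min(\eta(\frac12),\eta(2))$. Hence $\frac12<f_i<2$ throughout, and the solution is also a solution of the floor flow.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:anneal}]
We have $\pi^{(0)}=\rho^0$ and $\pi^{(j-1)}/\pi^{(j)}\in[e^{-1/4},e^{1/4}]\subset[\frac34,\frac43]$. By H\"older's inequality the normalizing sum of $\pi^{(j)}$ is at most one, so $\pi^{(j)}\ge p_*$. Since $\tau$ decreases with $\lambda_1$, estimate \eqref{eq:42} holds in each stage with $\lambda_*$ in place of $\lambda_1$.

We claim that stage $j$ starts with $\rho/\pi^{(j)}\in[\frac12,2]$. This is true for $j=1$. If it is true for some $j<J$, that stage starts with $H\le\log2<1$ and ends with $H\le p_*/36$. Since $H\ge\frac14\chi^2$, it ends with $|\rho/\pi^{(j)}-1|\le\frac13$. Thus $\rho/\pi^{(j+1)}\in[\frac12,\frac{16}9]$, which proves the claim.

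The last stage therefore starts with $H<1$ and ends with $H\le\varepsilon$. The time bound follows from $J-1\le4L$.
\end{proof}

\subsection{Bernoulli's law and the conductance bound}\label{app:bern}

\begin{proof}[Proof of Lemma~\ref{lem:bern}]
The bound on $\overline{u_{ij}^2}$ follows from \eqref{eq:k}. For arbitrary nodes $i,j$, the difference $Y=\Phi_j-\Phi_i$ satisfies $\dot Y+\gamma Y=B_i-B_j$. Multiply by $\zeta^2$ and integrate by parts. The boundary terms vanish, so
\[
\overline{B_i}-\overline{B_j}=\int_0^T(\gamma\zeta-2\zeta')\,\zeta Y\,dt\le\Gamma\|\zeta Y\|_{L^2}.
\]
Along a shortest path, $Y$ is a sum of at most $D$ edge velocities. Hence $\|\zeta Y\|_{L^2}\le2D\sqrt{k_*/\nu_{\min}}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:cond}]
We may take $t>0$. Write $X=|\rho_t(S)-\rho_0(S)|\le1$ and $A_S=\A_\pi(\one_S)$. We have $K\le H(0)\le\log b$ and $\theta(\rho_i,\rho_j)\le b\,\theta(\pi_i,\pi_j)$.

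Suppose first that $\gamma\ge1$. Then \eqref{eq:diss} gives $\int_0^t2K\le\log b$, and
\[
X^2\le\Big(\int_0^t\sqrt{2K\,bA_S}\Big)^2\le t\,A_S\,b\log b .
\]

Now let $\gamma<1$. Apply Lemma~\ref{lem:bern} with $T=2t$ and $\zeta(s)=\sqrt{3/T^3}\,(T-s)$. Then $\Gamma\le1+2/t$ and $R\le D$. By Jensen's inequality $\sum_j\pi_j\log f_j\le0$, so $\sum_j\pi_jB_j\le bK\le b\log b$. In \eqref{eq:bern}, choose $i$ with $\overline{k_i}=k_*$ and average over $j$ with respect to $\pi$. Since $\log f_i\ge-\log b$, we obtain
\[
k_*\le(b+1)\log b+2\Gamma D\sqrt{k_*}\le b^2+2\Gamma D\sqrt{k_*}.
\]
Hence $\sqrt{k_*}\le b+2\Gamma D$. On $[0,t]$ we have $\zeta^2\ge3/(8t)$, so on every edge
\[
\int_0^t|u_{ij}|\le\Big(\frac{8t^2}3\,\overline{u_{ij}^2}\Big)^{1/2}\le4t\sqrt{k_*}.
\]
Summing the flux over the edges of the cut gives
\[
X^2\le X\le4bA_S\,(bt+2Dt+4D)\le16\,b^2D(1+t)A_S. \qedhere
\]
\end{proof}

\subsection{Cavitation}\label{app:cav}

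\begin{proof}[Proof of Theorem~\ref{thm:cav}]
All constants depend only on the weighted graph. By \eqref{eq:theta},
\begin{equation}\label{eq:cut}
\A_\rho(\one_S)\le\tfrac12D_\nu\,\rho(\partial S).
\end{equation}
Since $\Var_\pi(\one_S)\ge p/2$, it follows that
\begin{equation}\label{eq:gapup}
\lambda_1\le D_\nu\kappa .
\end{equation}
Thus $2\sqrt{\lambda_1}\,T\le\Lambda e^{-\Lambda/2}\le1$, and $\gamma=2\sqrt{\lambda_1}$ is admissible.

Let $\mathcal N_T$ be the set of data in $\mathcal N$ whose solution exists on $[0,T]$. It is relatively open in $\mathcal N$, and all other solutions from $\mathcal N$ reach vacuum by time $T$. In Steps 1--3 we fix a solution starting in $\mathcal N_T$.

\textbf{Step 1: Relative energy.}
Let $\mathcal R=K+\KL(\rho\|\sigma)$. It differs from $H-\delta\rho(S)$ by a constant. By \eqref{eq:diss} and \eqref{eq:cut},
\[
\dot{\mathcal R}\le\delta\,|\A_\rho(\one_S,\Phi)|\le\delta\sqrt{D_\nu K\rho(\partial S)} .
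\]
We have $s\le\eta(s)+e-1$ for all $s>0$, and $e^{-2}\pi\le\sigma\le e^2\pi$. Hence
\[
\rho(\partial S)\le\KL(\rho\|\sigma)+(e-1)\sigma(\partial S)\le\mathcal R+13\kappa p=:y .
\]
Since also $K\le y$, we get $\dot y\le\delta\sqrt{D_\nu}\,y$. Therefore
\begin{equation}\label{eq:rel}
\mathcal R(t)\le14\,\kappa p\,e^{\Lambda/2}=14\,\delta^2e^{-\Lambda/2}p,\qquad 0\le t\le T.
\end{equation}
For large $\Lambda_0$ this implies $K\le1$.

\textbf{Step 2: The imbalance persists.}
Choose $x\in S$ and $o\in S^c$ with $\pi_x,\pi_o\ge p/N$, and let $z\in\{x,o\}$. By \eqref{eq:rel},
\[
\eta(\rho_z/\sigma_z)\le14e^2N\delta^2e^{-\Lambda/2}.
\]
On the other hand, $\eta(s)\ge c\delta^2$ whenever $|\log s|\ge\delta/8$. For large $\Lambda_0$ we conclude that
\[
|\log(\rho_z/\sigma_z)|\le\frac\delta8,\qquad
0\le k_z\le\frac K{\rho_z}\le C\delta^2e^{-\Lambda/2}\le\frac\delta8 .
\]
Now $\log(\sigma_x/\pi_x)-\log(\sigma_o/\pi_o)=\delta$ and $\sigma_o\le\pi_o$. Thus, throughout $[0,T]$,
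\begin{equation}\label{eq:imb}
B_x-B_o\ge\delta/2,\qquad B_o\le1 .
\end{equation}

\textbf{Step 3: Some node is almost empty.}
Apply Lemma~\ref{lem:bern} with $\zeta(t)=\sqrt{12/T^3}\,\min(t,T-t)$. Since $t\gamma(t)\le3$, we have $\Gamma\le5\sqrt{12}/T\le18/T$. For the pair $(x,o)$, \eqref{eq:bern} and \eqref{eq:imb} give
\[
\sqrt{k_*}\ge\frac{\delta T}{72R}=\frac{\Lambda}{144R\sqrt{D_\nu}} .
\]
For large $\Lambda_0$ we therefore have $k_*\ge8$. We also have $2\Gamma R\le1$, because $T\ge\Lambda/(4\sqrt{D_\nu})$. Choose $i$ with $\overline{k_i}=k_*$ and apply \eqref{eq:bern} to the pair $(i,o)$. This yields
\begin{equation}\label{eq:empty}
\overline{\log(1/f_i)}\ge k_*-1-\sqrt{k_*}\ge\frac{k_*}2\ge4c\Lambda^2
\end{equation}
for a suitable $c>0$. This proves (i).

\textbf{Step 4: An integrable function on phase space.}
Let $\ell=\log(1/\min_j\rho_j)$ and $F=e^{\ell/4}\,\one_{\{K\le1\}}$. We claim that $\int F\,d\!\vol\le C$.

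Fix a spanning tree rooted at node $N$. For $j<N$, let $v_j$ be $\Phi_j$ minus the value of $\Phi$ at the parent of $j$. The map from $(\Phi_j-\Phi_N)_{j<N}$ to $(v_j)_{j<N}$ preserves volume. By \eqref{eq:theta}, every edge at $j$ has mobility at least $\rho_j/(1+\ell)$. So $K\le1$ implies $v_j^2\le2(1+\ell)/(\nu_{\min}\rho_j)$. Integrating first in $v$ gives
\[
\int F\,d\!\vol\le C\int_{\mathcal P}e^{\ell/4}(1+\ell)^{N/2}\prod_{j=1}^N\rho_j^{-1/2}\,d\rho
\le C\int_{\mathcal P}\prod_{j=1}^N\rho_j^{-5/6}\,d\rho .
\]
Here we used $e^{\ell/4}(1+\ell)^{N/2}\le Ce^{\ell/3}\le C\prod_j\rho_j^{-1/3}$. The last integral is a finite Dirichlet integral, and it does not depend on $\pi$.

\textbf{Step 5: Liouville's theorem.}
The coordinates $(\rho_j,\Phi_j-\Phi_N)_{j<N}$ are canonical, so the vector field \eqref{eq:flow} has divergence $-(N-1)\gamma(t)$. The flow map $\varphi_t$ is injective, and for $t\le T$ its Jacobian determinant is at least $\exp(-N\int_0^T\gamma)$.

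Since $\ell\ge\log(1/f_i)$ and $K\le1$, \eqref{eq:empty} and Jensen's inequality give $\overline{F\circ\varphi_t}\ge e^{c\Lambda^2}$ at every point of $\mathcal N_T$. By Tonelli's theorem and a change of variables,
\[
e^{c\Lambda^2}\vol(\mathcal N_T)\le\int_0^T\zeta^2\int_{\mathcal N_T}F\circ\varphi_t\,d\!\vol\,dt
\le\exp\Big(N\int_0^T\gamma\Big)\int F\,d\!\vol .
\]
Together with Step 4, this proves (ii).
\end{proof}

\subsection{Gibbs targets and sparse graphs}\label{app:appl}

\begin{proof}[Proof of Corollary~\ref{cor:gibbs}]
\textbf{Step 1: The gap.}
We follow the path argument of~\cite{HS}. Since $e^{-\beta V_i}/N\le\pi_i\le e^{-\beta V_i}$, the value $\kappa=N^2e^{-\beta V_*}$ is admissible for the cut $S$. The upper bound on $\lambda_1$ is then \eqref{eq:gapup}.

Let $V_o=0$ and fix a node $x$. Consider the set of nodes reachable from $x$ through edges with $\min(V_i,V_j)\le V_x+V_*$. This set contains $o$, since otherwise it would give a value larger than $V_*$ in \eqref{eq:depth}. By \eqref{eq:theta}, each such edge has
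\[
\theta(\pi_i,\pi_j)\ge\frac{\pi_xe^{-\beta V_*}}{1+\beta\max V}.
\]
Apply Cauchy--Schwarz along a simple path of such edges from $x$ to $o$, and sum over $x$. For every $\beta\ge0$ this gives
\begin{equation}\label{eq:gaplow}
\Var_\pi(\phi)\le\sum_x\pi_x(\phi_x-\phi_o)^2\le\frac{N^2}{\nu_{\min}}(1+\beta\max V)\,e^{\beta V_*}\A_\pi(\phi).
\end{equation}

\textbf{Step 2: Proof of (i).}
Here $\Lambda=\beta(V_*-2\xi)-\log(16N^2)$ is comparable to $\beta$, and $T\le C\beta/\delta$. Note that
\[
\pi_{\min}\le\pi(\partial S)\le\kappa p\le\delta^2e^{-\Lambda}.
\]
On the cube, $|\rho_i-\sigma_i|\le N\pi_{\min}^2$ for all $i$. For large $\beta$ it follows that $\|f-1\|_\infty\le e^\delta-1+N\pi_{\min}\le2\delta$. It also follows that
\[
K+\KL(\rho\|\sigma)\le K+\chi^2(\rho\|\sigma)\le C\pi_{\min}^3\le\kappa p .
\]
So the cube lies in $\mathcal N$. Its volume is $\pi_{\min}^{4(N-1)}\ge e^{-C\beta}$. Each listed damping satisfies $t\gamma(t)\le3$ on $[0,T]$ and $\int_0^T\gamma\le C\beta$. By Theorem~\ref{thm:cav}(ii), the surviving fraction of the cube is at most $e^{C\beta-c\beta^2}$. Decreasing $c$ proves (i).

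\textbf{Step 3: Proof of (ii).}
Since $2\delta\le\frac12$, Theorem~\ref{thm:global} applies on the cube. From the uniform distribution, the intermediate targets of Corollary~\ref{cor:anneal} are Gibbs measures with inverse temperatures in $[0,\beta]$. By \eqref{eq:gaplow}, $\lambda_*\ge c\beta^{-1}e^{-\beta V_*}$. Both $L$ and $\log(1/p_*)$ are $O(\beta)$, which gives the stated time.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:levy}]
Diameter and gap estimates of the type below are known for long-range percolation~\cite{CGS,BBY,CS}. We include proofs because the edges here are sampled node by node. Step 1 is the usual hierarchical argument.

The normalizing sums of the sampling law lie between two positive constants. Hence, for disjoint sets $U,U'$ in a cube of side at most $2r$,
\begin{equation}\label{eq:noedge}
\mathbb P(\text{no edge joins $U$ and $U'$})\le\exp\big(-c\,|U||U'|\,r^{-d-\alpha}\big).
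\end{equation}

\textbf{Step 1: Diameters.}
Let $D(r)$ be the largest diameter of the subgraph induced by a dyadic cube of side $r$. Always $D(r)\le dr$. Fix $q$ with $\frac{d+\alpha}{2d}<q<1$, and let $s$ be the largest power of two not exceeding $r^q$.

For $r\ge r_0:=\log^Cn$, two given dyadic subcubes of side $s$ fail to be joined with probability at most $n^{-4d}$, by \eqref{eq:noedge}. By a union bound, with probability tending to one, $D(r)\le2D(s)+1$ for all dyadic $r\ge r_0$. After $O(\log\log n)$ iterations the side is below $r_0$. Thus $D_*:=\max_rD(r)\le\log^Cn$, with a larger $C$.

\textbf{Step 2: Matchings.}
Let $Q',Q''$ be distinct children, of side $r$, of a dyadic cube $Q$. Let $v$ be the least power of $2^d$ that is at least $\min(r^d,\,C_1r^\alpha\log n)$. Cut each child into $M=r^d/v$ dyadic cells of volume $v$.

Suppose $M>1$, so that $v\ge C_1r^\alpha\log n$. Call a cell of $Q'$ and a cell of $Q''$ adjacent if an edge joins them. If there is no perfect matching, Hall's theorem gives $l$ cells of $Q'$ and $M-l+1$ cells of $Q''$ with no edge between them. Put $j=\min(l,M-l+1)$. For given $l$ there are at most $M^{2j}$ choices of these cells. Since $l(M-l+1)\ge jM/2$, \eqref{eq:noedge} bounds the probability of each choice by
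\[
\exp(-cj\,v\,r^{-\alpha}/2)\le n^{-cC_1j/2}.
\]
There are $O(n^d)$ pairs $(Q',Q'')$. For large $C_1$, all pairs with $M>1$ therefore have perfect matchings, with probability tending to one.

\textbf{Step 3: Proof of (i).}
Let $\phi_U$ be the uniform average of $\phi$ over $U$. Let $\mathcal S(U)$ be the sum of $(\phi_i-\phi_j)^2$ over the edges inside $U$. Matched cells $U,U'$ induce a subgraph of diameter at most $2D_*+1$, so
\[
(\phi_U-\phi_{U'})^2\le(2D_*+1)\,\mathcal S(U\cup U').
\]
The matched pairs are disjoint. Averaging over them gives
\[
r^d(\phi_{Q'}-\phi_{Q''})^2\le v\,(2D_*+1)\,\mathcal S(Q).
\]
For $M=1$ the same inequality follows directly from the diameter bound for $Q$. In all cases $v\le Cn^\alpha\log n$. Also, $\phi_Q$ is the mean of the averages over its children, and there are $\log_2n$ scales. The orthogonal decomposition over dyadic cubes therefore gives
\[
\sum_i(\phi_i-\phi_{\mathcal V})^2=\sum_Q\ \sum_{Q'\text{ child of }Q}|Q'|\,(\phi_{Q'}-\phi_Q)^2
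\le n^\alpha\log^Cn\ \mathcal S(\mathcal V).
\]
Since $N\pi_i$ is comparable to one and $\nu_{\min}\ge1$, this proves the bound on $\lambda_1$. The time bound follows from \eqref{eq:42}.

\textbf{Step 4: Proof of (ii).}
A draw has length at least $r$ with probability at most $Cr^{-\alpha}$. The expected number of edges between $S$ and $S^c$, including local edges, is thus at most
\[
Cn^{d-1}\sum_{r=1}^nr^{-\alpha}\le Cn^{d-\min(\alpha,1)}\log n .
\]
By Markov's inequality, $\A_\pi(\one_S)\le n^{-\min(\alpha,1)}\log^2n$ with probability tending to one. Now apply Theorem~\ref{thm:cond} with $D\le D_*$.
\end{proof}

\end{document}
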